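# THE ATTAINABLE CONVERGENCE HISTORIES OF A CLASS OF VARIABLE METRIC METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a restricted Broyden method, such as BFGS or DFP, converge superlinearly, with bounded matrices and inverses, to a nondegenerate minimizer of a function of $n$ variables with a Lipschitz Hessian. We determine all sequences of step lengths and step sizes that can occur, apart from finitely many initial terms. The criterion is an estimate for one singular value of a band matrix formed from the two sequences. It is given for exact line searches and for the quadratic interpolation step, and the two rules turn out to admit different histories. We also determine the possible ranks of the limiting error of the matrices, and the sequences of step lengths that occur in some finite dimension.

AMS Subject Classification: 90C53, 90C30, 65K05

Key Words: Variable metric method, superlinear convergence, prescribed convergence history, Jacobi matrix.

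## SIGNIFICANCE AND EXPLANATION

The final phase of a variable metric method can be very irregular, and its theory consists of individual estimates and individual counterexamples. This paper gives a complete description for two step size rules. Whether a proposed asymptotic behavior can occur is decided by a test that involves neither the objective function nor the search directions.

## 1. Introduction

Suppose that a variable metric method with step sizes $\sigma_j$ converges superlinearly to a nondegenerate minimizer $z$ of a function of $n$ variables whose Hessian satisfies a Lipschitz condition. The length $\ell_j$ of the $j$-th step is then comparable to the error $\|x_j-z\|$. We call the pair of sequences $\{\ell_j\},\{\sigma_j\}$ the history of the iteration, and we ask which histories are possible.

Several restrictions are known. Burmeister [1] proved $\ell_{j+n}=O(\ell_j^2)$ for the DFP method with exact line searches, and Stoer [13] extended this to the restricted Broyden methods with inexact searches. Schuller [12] obtained $\ell_{j+1}=O(\ell_j\ell_{j-n})$ for the BFGS method with uniformly independent search directions. Ritter [11], who used a step size given by quadratic interpolation, proved $\ell_{j+n}=o(\ell_j^2)$. Assuming that $\ell_{j+1}/\ell_j$ is bounded below by a multiple of $\ell_{j-n+1}$ and of certain errors of the current matrix, he also proved
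$$\ell_{j+1}/\ell_j=O(\ell_{j-n+1}),\qquad 1-\sigma_j=O(\ell_{j-n}).\tag{1.1}$$
Powell [10] continued this study for exact line searches. For that rule Yuan [16] showed that the Q-order can be arbitrarily close to one, Liu, Li and Wen [6] that it can equal one, and Xu and Hu [15] that the first estimate in (1.1) can fail for $n=3$.

Each of these results proves or refutes one restriction. Here we find all restrictions, under the standing assumption of [11]. From the terms of the history with $j\ge k$ we form an infinite triangular band matrix $R_k$. The estimates (1.1) say that $R_k$ is $O(\ell_k)$ once its first $n-1$ rows are deleted. We show that positive sequences with $\ell_{j+1}/\ell_j\to0$ and $\sigma_j\to1$ are, from some index on, a history in $n$ variables

- for the interpolation step if and only if $R_k$ is within $O(\ell_k)$ of a matrix of rank at most $n-1$,
- for exact line searches if and only if $R_{k+1}$ is within $O(\ell_k)$ of a matrix of rank at most $n-2$.

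The objective function is allowed to depend on the history. Lowering these ranks by $r$ gives exactly the histories for which the limit of the matrices can differ from the inverse Hessian by a matrix of rank $r$.

We then draw three consequences. A superlinearly convergent sequence $\{\ell_j\}$ occurs, from some index on, in some finite dimension if and only if the number of $j\ge k$ with $\ell_{j+1}/\ell_j>\ell_k$ is bounded in $k$. With the interpolation step, unlike exact searches, $\ell_{j+n}/\ell_j^2$ can tend to zero arbitrarily slowly along a subsequence, so Ritter's estimate is sharp. Lastly, (1.1) follows from the lower bound by $\ell_{j-n+1}$ alone.

For linear problems, prescribed convergence has been studied by Hestenes and Stiefel [5], by Greenbaum, Pták and Strakoš [4], and by Meurant [7]. Our band matrix comes from the relation between the BFGS, conjugate gradient and Lanczos methods on quadratic functions [5], [8]. Viewing a perturbed Lanczos process as a process in a larger space is an idea of Greenbaum [3], and the isometries in Lemma 3 resemble those of Paige [9]. Prescribed gradients are interpolated by disjoint cut-off functions as in [6] and [15]. The main new step is Lemma 4, in which the method is run backwards.

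## 2. The methods and their histories

We write $g_j=\nabla F(x_j)$, denote the Hessian of $F$ by $G(x)$, and indicate transposition by a prime. Norms are Euclidean or spectral. The iteration is
$$x_{j+1}=x_j-\sigma_js_j,\qquad s_j=H_jg_j,\tag{2.1}$$
where $H_j$ is symmetric and positive definite. We measure the step by
$$\ell_j=\big[(x_j-x_{j+1})'(g_j-g_{j+1})\big]^{1/2}$$
and put
$$p_j=\frac{x_j-x_{j+1}}{\ell_j},\qquad d_j=\frac{g_j-g_{j+1}}{\ell_j},\qquad v_j=\frac{g_j}{\ell_j},\qquad \rho_j=\frac{\ell_{j+1}}{\ell_j}.\tag{2.2}$$
Thus $d_j'p_j=1$. With $M_j=I-p_jd_j'$, the update formulas of [11] read
$$H_{j+1}=M_jH_jM_j'+p_jp_j'-\frac{\beta_2\,(M_jH_jd_j)(M_jH_jd_j)'}{\beta_1+\beta_2\,d_j'H_jd_j}.\tag{2.3}$$
The parameters $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2=1$ are arbitrary but fixed. The BFGS method has $\beta_2=0$ and the DFP method has $\beta_1=0$.

We consider two step size rules, the interpolation rule of [11] and the exact line search:
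$$\text{(I)}\quad \sigma_j=\frac{g_j's_j}{2\,[F(x_j-s_j)-F(x_j)+g_j's_j]},\qquad\qquad \text{(E)}\quad g_{j+1}'s_j=0 .$$
For rule (E) we suppose $n\ge2$. The following hypotheses correspond to Assumption 1 of [11].

**Assumption 1**

i) The relations (2.1), (2.3) and one of the two rules hold for all $j\ge j_0$, with $\sigma_j>0$ and $\ell_j>0$.

ii) $F$ is twice continuously differentiable near $z$, $\nabla F(z)=0$, $G=G(z)$ is positive definite, and $\|G(x)-G\|\le L\|x-z\|$ near $z$.

iii) $\|x_{j+1}-z\|/\|x_j-z\|\to0$.

iv) $\{H_j\}$ and $\{H_j^{-1}\}$ are bounded.

An iteration satisfying Assumption 1 is called a *run*, and $\{\ell_j\},\{\sigma_j\}$ is its *history*. An affine change of variables takes a run into a run with the same history. In all proofs we may therefore suppose that $z=0$ and $G=I$. We put
$$t_j=p_j'v_j-1,\qquad \eta_j=\|d_j-p_j\|+|t_j|.\tag{2.4}$$
Since $t_j=g_{j+1}'p_j/\ell_j$, rule (E) says that $t_j=0$.

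**Lemma 1**

For a run with $z=0$ and $G=I$ we have $\ell_j/\|x_j\|\to1$, $\rho_j\to0$ and $\eta_j=O(\ell_j)$. The sequences $\{\sigma_j\}$ and $\{1/\sigma_j\}$ are bounded.

*Proof.* By ii), $g_j=x_j+O(\|x_j\|^2)$. Together with iii) this gives $\ell_j/\|x_j\|\to1$, $\rho_j\to0$ and $d_j-p_j=O(\ell_j)$. Hence $\|p_j\|^2=1+O(\ell_j)$. The bounds for $\sigma_j=\|x_j-x_{j+1}\|/\|H_jg_j\|$ follow from iv).

For rule (I), Taylor's theorem gives $g_j's_j=\sigma_j\|s_j\|^2(1+O(\ell_j))$. Multiplication by $\sigma_j/\ell_j^2$ yields $1+t_j=\|p_j\|^2(1+O(\ell_j))$, so that $t_j=O(\ell_j)$. ∎

Now let $\{\ell_j\},\{\sigma_j\}$ be any positive sequences, and let
$$\kappa(\sigma,t)=\frac{\beta_2\sigma}{(1+t)\,[\beta_1\sigma(1+t)+\beta_2]}.$$
Define
$$\omega_{j+1}=\sigma_{j+1}-\kappa(\sigma_j,0)\rho_j^2,\qquad b_j=\frac{\rho_j}{\omega_{j+1}},\qquad a_j=\frac1{\omega_j}-1+\rho_jb_j .\tag{2.5}$$
For the BFGS method $\omega_j=\sigma_j$. We call the two sequences *admissible* if $\rho_j\to0$ and $\sigma_j\to1$. For admissible sequences, and also for the history of a run, $\omega_j$ is positive and bounded away from zero for large $j$. Only such indices are considered below. Let
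$$R_k=\begin{pmatrix}-b_k&a_{k+1}&-b_{k+1}&&\\ &-b_{k+1}&a_{k+2}&-b_{k+2}&\\ &&\ddots&\ddots&\ddots\end{pmatrix}.\tag{2.6}$$
Rows and columns are numbered $k,k+1,\dots$. Thus row $j$ has the entries $-b_j,\,a_{j+1},\,-b_{j+1}$ in columns $j,\,j+1,\,j+2$. We regard $R_k$ as an operator on square summable sequences. For admissible sequences it is compact, and $\|R_k\|\to0$.

The singular values of a finite matrix or compact operator are
$$\mu_i(A)=\min\{\|A-X\|:\operatorname{rank}X<i\},\qquad i=1,2,\dots$$
We use the following standard facts.

- $|\mu_i(A)-\mu_i(B)|\le\|A-B\|$ and $\mu_i(XAY)\le\|X\|\,\mu_i(A)\,\|Y\|$.
- If $B$ arises from $A$ by deleting one row, then $\mu_{i+1}(A)\le\mu_i(B)\le\mu_i(A)$.
- The product $\Pi_m(A)=\mu_1(A)\cdots\mu_m(A)$ is the maximum of $|\det X'AY|$ over all $X,Y$ with $m$ orthonormal columns.

The conditions that will characterize the histories are
$$(\mathrm I_m)\quad \mu_m(R_k)=O(\ell_k),\qquad\qquad (\mathrm E_m)\quad \mu_{m-1}(R_{k+1})=O(\ell_k).$$
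The first is defined for $m\ge1$ and the second for $m\ge2$. Deleting the first row of $R_k$ leaves $R_{k+1}$ and a zero column. Therefore
$$(\mathrm E_m)\ \Longrightarrow\ (\mathrm I_m)\ \Longrightarrow\ (\mathrm E_{m+1}).\tag{2.7}$$

## 3. Characterization of the attainable histories

We begin with a form of the update that can be read in both directions.

**Lemma 2**

Let $H$ be symmetric and positive definite, and let $\sigma>0$, $d'p=1$ and $\sigma Hv=p$. Put
$$t=p'v-1,\qquad h=v-(1+t)d,\qquad M=I-pd',\qquad \bar H=MHM'+pp',$$
and let $H_+$ be obtained from $H,p,d$ by (2.3). Then $t>-1$ and

i) $\bar Hh=-(1+t)MHd$ and $(1+t)^2d'Hd=(1+t)/\sigma+h'\bar Hh$,

ii) $\displaystyle H_+^{-1}=\bar H^{-1}+\kappa(\sigma,t)hh'=H^{-1}-\frac{\sigma}{1+t}vv'+dd'+\kappa(\sigma,t)hh'$.

*Proof.* We have $1+t=\sigma v'Hv>0$. Moreover $p'h=0$, $M'h=h$ and $MHv=0$. Hence $\bar Hh=MHh=-(1+t)MHd$ and $h'\bar Hh=h'Hh$. Since $(1+t)d=v-h$ and $h'Hv=0$, part i) follows.

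Substituting i) into (2.3) gives, with $\kappa=\kappa(\sigma,t)$,
$$H_+=\bar H-\frac{\kappa\,\bar Hhh'\bar H}{1+\kappa\,h'\bar Hh}.$$
The first equality in ii) is now the Sherman–Morrison formula. The second is the usual formula
$$\bar H^{-1}=H^{-1}-\frac{H^{-1}pp'H^{-1}}{p'H^{-1}p}+dd'$$
for the inverse of the BFGS update, with $H^{-1}p=\sigma v$. ∎

It is convenient to separate the algebra from the function $F$. Let positive sequences $\{\ell_j\},\{\sigma_j\}$ be given. A *chain* on $[k,N]$ consists of symmetric positive definite $(n,n)$-matrices $H_j$ and vectors $p_j,d_j,v_j$ such that
$$d_j'p_j=1,\qquad \sigma_jH_jv_j=p_j\qquad(k\le j\le N),$$
and such that (2.3) and $v_j=d_j+\rho_jv_{j+1}$ hold for $k\le j<N$. Every segment of a run is a chain.

For a chain we define $t_j$ and $\eta_j$ by (2.4), and we put
$$q_j=\frac{p_j}{\|p_j\|},\qquad P_j=I-q_jq_j',\qquad \xi_j=\frac1{\omega_j}-\frac1{\sigma_j},\qquad D_j=H_j-I+\xi_jp_jp_j' .$$
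Let $A_{NN}=D_N$. For $k<N$ let $A_{kN}$ be the following symmetric matrix of order $N-k+n$:
$$A_{kN}=\begin{pmatrix}a_k&-b_k&&\\ -b_k&\ddots&\ddots&\\ &\ddots&a_{N-1}&-b_{N-1}q_N'\\ &&-b_{N-1}q_N&D_N\end{pmatrix}.$$
Let $R_{kN}$ be $A_{kN}$ without its first row. These matrices depend on the chain only through $q_N$ and $D_N$. The next lemma shows that $A_{kN}$ is close to an isometric copy of the $(n,n)$-matrix $D_k$. No independence of the search directions is required.

**Lemma 3**

Suppose that a chain on $[k,N]$ satisfies, for $k\le j\le N$,
$$\|H_j\|\le K,\quad \|H_j^{-1}\|\le K,\quad 1/K\le\omega_j\le\sigma_j\le K,\quad \rho_j\le1,\quad \eta_j\le\tfrac12 .$$
Write $X\doteq Y$ if $\|X-Y\|$ is at most $\eta_j+\eta_{j+1}$ times a constant depending only on $K$, $\beta_1$ and $\beta_2$. Then the following statements hold, with a constant $C$ of the same kind.

i) For $k\le j<N$,
$$q_j'D_jq_j\doteq a_j,\qquad P_jD_jq_j\doteq-b_jq_{j+1},\qquad P_jD_jP_j\doteq D_{j+1}.$$

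ii) There is a matrix $U_k$ with $n$ orthonormal columns such that
$$\|U_kD_kU_k'-A_{kN}\|\le C\sum_{j=k}^N\eta_j .$$
If $k=N$, then $U_k=I$. If $k<N$, then $U_kq_k$ is the first unit vector.

iii) If $k<N$, then $|\mu_i(R_{kN})-\mu_i(P_kD_k)|\le C\sum_{j=k}^N\eta_j$ for every $i$.

*Proof.* i) From $\|p_j\|^2=1+p_j'(p_j-d_j)$ we get $\big|\|p_j\|-1\big|\le\eta_j$. Thus all vectors of the chain are bounded, and
$$p_j\doteq d_j\doteq q_j,\qquad p_{j+1}\doteq q_{j+1},\qquad M_j\doteq P_j .$$
Apply Lemma 2 to step $j$. We have $h=\rho_jv_{j+1}-t_jd_j\doteq\rho_jv_{j+1}$. Hence, by (2.5),
$$\bar H^{-1}\doteq H_{j+1}^{-1}-(\sigma_{j+1}-\omega_{j+1})v_{j+1}v_{j+1}' .$$
In the next two formulas every quantity has the index $j+1$, which we omit. Using $\sigma Hv=p$ and $\xi\omega=(\sigma-\omega)/\sigma$, we find
$$\big(H^{-1}-(\sigma-\omega)vv'\big)(H+\xi pp')=I-(\sigma-\omega)\,\xi\, t\,vp',$$
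$$(H+\xi pp')\,v=(1/\omega+\xi t)\,p .$$
Since $\bar H$ is bounded, it follows that
$$\bar H\doteq I+D_{j+1},\qquad \bar Hh\doteq b_jq_{j+1},\qquad h'\bar Hh\doteq\rho_jb_j .$$
The definition of $\bar H$ and Lemma 2 i) now give
$$P_jD_jP_j=P_jH_jP_j+q_jq_j'-I\doteq\bar H-I\doteq D_{j+1},$$
$$P_jD_jq_j=P_jH_jq_j\doteq M_jH_jd_j\doteq-b_jq_{j+1},$$
$$q_j'D_jq_j\doteq d_j'H_jd_j-1+\xi_j\doteq 1/\sigma_j+\rho_jb_j-1+\xi_j=a_j .$$

ii) The $(n+1,n)$-matrix $W_j=\binom{q_j'}{P_j}$ has orthonormal columns. Part i) says that
$$W_jD_jW_j'\doteq\begin{pmatrix}a_j&-b_jq_{j+1}'\\-b_jq_{j+1}&D_{j+1}\end{pmatrix}.$$
Put $U_N=I$ and $U_j=\operatorname{diag}(1,U_{j+1})W_j$ for $j<N$. Then $U_j$ has orthonormal columns, and $U_jq_j$ is the first unit vector for $j<N$. Consequently
$$U_jD_jU_j'-A_{jN}\doteq\operatorname{diag}\big(0,\ U_{j+1}D_{j+1}U_{j+1}'-A_{j+1,N}\big).$$
Adding these errors for $j=k,\dots,N-1$ proves ii).

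iii) Replacing the first row of $U_kD_kU_k'$ by zero gives $U_kP_kD_kU_k'$. This matrix has the same singular values as $P_kD_k$. ∎

We can now derive the necessary conditions.

**Theorem 1**

The history of a run in $n$ variables is admissible, and $H_j$ converges. Let $r$ be the rank of $\lim H_j-G^{-1}$.

i) For either rule, $r\le n-1$ and $(\mathrm I_{n-r})$ holds.

ii) For rule (E), $r\le n-2$ and $(\mathrm E_{n-r})$ holds.

iii) There is a constant $c$ such that, for large $k$, at most $3(n-1)$ rows of $R_k$ have norm greater than $c\ell_k$.

*Proof.* By Lemma 1 there is a $k_0$ such that Lemma 3 applies, with a fixed $K$, whenever $k_0\le k<N$. Moreover $\sum_{j\ge k}\eta_j=O(\ell_k)$. Since $P_kD_k$ has rank less than $n$, we obtain $\mu_n(R_{kN})\le c\ell_k$, with $c$ independent of $k$ and $N$.

Among any $3n-2$ rows of $R_k$ there are $n$ whose numbers are congruent modulo 3. These rows are mutually orthogonal, and they occur in $R_{kN}$ for large $N$. One of them must therefore have norm at most $c\ell_k$. This proves iii).

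By iii), at most $k-k_0+3(n-1)$ rows of $R_{k_0}$ have norm greater than $c\ell_k$. Since $\sum\ell_k<\infty$, arranging the row norms in decreasing order shows that
$$\sum_j(|a_j|+b_j)<\infty .$$
Hence $\omega_j\to1$, $\sigma_j\to1$ and $\xi_j\to0$. By Lemma 3 i),
$$\|D_{j+1}-D_j\|\le|a_j|+2b_j+O(\ell_j).$$
Thus $D_j$ converges to a matrix $D$, and $H_j\to I+D$.

Apart from two blocks of norm $b_{N-1}$, the matrix $R_{kN}$ is the direct sum of $D_N$ and a finite section of $R_k$. These sections converge to $R_k$ in norm. Letting $N\to\infty$ in Lemma 3 iii), we obtain
$$\mu_i(R_k\oplus D)=\mu_i(P_kD_k)+O(\ell_k).\tag{3.1}$$
Recall that $\|R_k\|\to0$. For large $k$ the left side of (3.1) therefore equals the positive constant $\mu_i(D)$ if $i\le r$, and equals $\mu_{i-r}(R_k)$ if $i>r$. Taking $i=n$ proves i).

For rule (E), the equation $H_{k+1}d_k=p_k$ gives
$$d_k'p_{k+1}=\sigma_{k+1}p_k'v_{k+1}=0,\qquad D_{k+1}d_k=p_k-d_k=O(\ell_k).$$
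So $D_{k+1}P_{k+1}$ has norm $O(\ell_k)$ on the plane spanned by the orthogonal vectors $q_{k+1}$ and $d_k$. Hence $\mu_{n-1}(P_{k+1}D_{k+1})=O(\ell_k)$. Part ii) follows from (3.1) with $k+1$ in place of $k$ and $i=n-1$. ∎

Convergence of the matrices of such methods is known from Ge and Powell [2] and Stoer [14]. We call $r$ the *defect* of the run.

For the converse we construct a chain backwards. A backward step needs a vector that $H_{k+1}$ leaves almost fixed. Lemma 3, applied to the part of the chain already constructed, shows that such a vector exists.

**Lemma 4**

Let $\{\ell_j\},\{\sigma_j\}$ be admissible, and let $\varepsilon_k>0$ with $\varepsilon_{k+1}/\varepsilon_k\to0$. Suppose that one of the following conditions holds for all large $k$:
$$\text{(a)}\quad\mu_n(R_k)\le\varepsilon_k,\qquad\qquad\text{(b)}\quad n\ge2\ \text{ and }\ \mu_{n-1}(R_{k+1})\le\varepsilon_k .$$
Then for some $k_0$ there is a chain on $[k_0,\infty)$ in $n$ variables with $\eta_j\le18\varepsilon_j$ and $H_j\to I$. In case (b) it satisfies $t_j=0$ for all $j$.

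*Proof.* Let $C$ be the constant of Lemma 3 for $K=3$. Put
$$\alpha_k=\sup_{j\ge k}|a_j|+3\sup_{j\ge k}b_j,\qquad \gamma_k=\alpha_k+18C\sum_{j\ge k}\varepsilon_j+4\xi_k .$$
Then $\gamma_k\to0$. Also $\xi_{k+1}=\kappa(\sigma_k,0)\rho_kb_k/\sigma_{k+1}=o(b_k)$. Choose $k_0$ so that, for $k\ge k_0$, the assumed condition holds and
$$\tfrac12\le\omega_k\le\sigma_k\le2,\quad \rho_k\le1,\quad 18\varepsilon_k\le\tfrac12,\quad \gamma_k\le\tfrac12,\quad 4\xi_{k+1}\le b_k,\quad 18C\sum_{j>k}\varepsilon_j\le\varepsilon_k .$$
One further requirement on $k_0$, also depending only on the given sequences, is made below.

Fix $N>k_0$. We construct a chain on $[k_0,N]$ with
$$\eta_j\le18\varepsilon_j,\qquad \|H_j-I\|\le\gamma_j ,\tag{3.2}$$
and with $t_j=0$ in case (b).

Let $p_N=d_N=v_N$ be the first unit vector, and let $H_N=I+(1/\sigma_N-1)p_Np_N'$. Then $\eta_N=0$ and $D_N=(a_N-\rho_Nb_N)q_Nq_N'$. Hence $\|A_{kN}\|\le\alpha_k$ for $k\le N$, and (3.2) holds for $j=N$.

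Apart from zero rows and columns, $R_{kN}$ is obtained from rows $k,\dots,N-1$ of $R_k$ by adding $\rho_N$ times column $N+1$ to column $N$ and then dropping the columns beyond $N$. Therefore
$$\mu_i(R_{kN})\le2\mu_i(R_k),\qquad k_0\le k<N .\tag{3.3}$$

Suppose that the chain has been constructed on $[k+1,N]$, where $k\ge k_0$. We claim that there is a unit vector $u$ with
$$\|D_{k+1}u\|\le3\varepsilon_k,\qquad b_k|q_{k+1}'u|\le3\varepsilon_k,\tag{3.4}$$
and with $q_{k+1}'u=0$ in case (b).

In case (a) consider the $(n,n+1)$-matrix $T=(-b_kq_{k+1},\,D_{k+1})$. By Lemma 3 ii), the matrix $U_{k+1}T\operatorname{diag}(1,U_{k+1}')$ differs from
$$R_{kN}=(-b_kU_{k+1}q_{k+1},\ A_{k+1,N})$$
by at most $C\sum_{j>k}\eta_j\le\varepsilon_k$. So (3.3) gives $\mu_n(T)\le3\varepsilon_k$. We take a unit vector $u$ with $\|T'u\|\le3\varepsilon_k$.

In case (b) we have $\mu_{n-1}(P_{k+1}D_{k+1})\le3\varepsilon_k$. For $k+1<N$ this follows from Lemma 3 iii) and (3.3), and for $k+1=N$ from $P_ND_N=0$. This singular value is the minimum of $\|D_{k+1}u\|$ over the unit vectors orthogonal to $q_{k+1}$. The claim is proved.

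Now define
$$d_k=\frac{u}{(u'H_{k+1}u)^{1/2}},\qquad p_k=H_{k+1}d_k,\qquad v_k=d_k+\rho_kv_{k+1}.$$
Then $d_k'p_k=1$ and $\|d_k\|\le\sqrt2$. Since $\|p_{k+1}\|\le2$ and $4\xi_{k+1}\le b_k$, (3.4) implies $\|H_{k+1}u-u\|\le6\varepsilon_k$. Hence $\|p_k-d_k\|\le6\sqrt2\,\varepsilon_k$. Furthermore
$$t_k=\rho_kp_k'v_{k+1}=\frac{\rho_k}{\sigma_{k+1}}\,d_k'p_{k+1},\qquad \frac{\rho_k}{\sigma_{k+1}}\le b_k .$$
Thus $|t_k|\le6\sqrt2\,\varepsilon_k$, and $t_k=0$ in case (b). It follows that $\eta_k\le18\varepsilon_k$.

With $h=v_k-(1+t_k)d_k=\rho_kv_{k+1}-t_kd_k$, put
$$B=H_{k+1}^{-1}+\frac{\sigma_k}{1+t_k}v_kv_k'-d_kd_k'-\kappa(\sigma_k,t_k)hh' .$$
Since $\|v_{k+1}\|\le8$, the norm of $B-H_{k+1}^{-1}$ is at most an absolute constant times $|\sigma_k-1|+\rho_k+\varepsilon_k$. We require $k_0$ to be so large that this bound is at most $1/4$. The eigenvalues of $H_{k+1}^{-1}$ lie in $[2/3,2]$, so those of $B$ lie in $[1/3,3]$.

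Let $H_k=B^{-1}$. From $h'p_k=0$ we get $Bp_k=\sigma_kv_k$, that is, $\sigma_kH_kv_k=p_k$. By Lemma 2 ii), the update of $H_k$ is exactly $H_{k+1}$. We have thus extended the chain to $[k,N]$, and Lemma 3 applies to it with $K=3$. Part ii) of that lemma gives
$$\|H_k-I\|\le\|D_k\|+4\xi_k\le\|A_{kN}\|+18C\sum_{j\ge k}\varepsilon_j+4\xi_k\le\gamma_k .$$
This completes the induction.

For fixed $j$, the quantities $H_j,H_j^{-1},p_j,d_j,v_j$ are bounded independently of $N$. Along a diagonal subsequence of the values of $N$ they converge for every $j$. The limits form a chain on $[k_0,\infty)$ that satisfies (3.2), with $t_j=0$ in case (b). ∎

It remains to fit a function to the chain. This leads to our main result.

**Theorem 2**

Let $\{\ell_j\},\{\sigma_j\}$ be positive sequences. Let $0\le r\le n-1$ for rule (I), and $0\le r\le n-2$ for rule (E). For every update formula (2.3), the following statements are equivalent.

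i) From some index on, the sequences are the history of a run in $n$ variables with defect $r$ and with rule (I), respectively rule (E).

ii) The sequences are admissible and satisfy $(\mathrm I_{n-r})$, respectively $(\mathrm E_{n-r})$.

In particular, admissible sequences are, from some index on, a history in $n$ variables if and only if
$$\mu_n(R_k)=O(\ell_k)\quad\text{for rule (I)},\qquad\qquad \mu_{n-1}(R_{k+1})=O(\ell_k)\quad\text{for rule (E)}.$$
The function $F$ can be chosen so that $G(x)$ is globally Lipschitz continuous and $\|G(x)-I\|\le\frac12$ for all $x$. If the singular value in ii) is $O(\ell_k^i)$ for every $i$, then $F$ can also be chosen infinitely differentiable.

*Proof.* By Theorem 1, i) implies ii). The statement without reference to $r$ follows from the equivalence and (2.7).

For the converse it suffices to treat $r=0$. Indeed, suppose that we have a run with defect zero in $n-r$ variables. We add $r$ variables $y$, add $\frac12\|y\|^2$ to $F$, start with $y=0$, and replace $H_j$ by $\operatorname{diag}(H_j,2I)$. The new run has the same history and has defect $r$.

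Let $r=0$. Apply Lemma 4, case (a) for rule (I) and case (b) for rule (E), with $\varepsilon_k$ a suitable multiple of $\ell_k$. Under the last hypothesis of the theorem take instead $\varepsilon_k=\ell_k^{\,i_k}$, where $i_k$ is nondecreasing and tends to infinity sufficiently slowly. Put
$$x_j=\sum_{i\ge j}\ell_ip_i,\qquad g_j=\ell_jv_j,\qquad s_j=H_jg_j .$$
Then $x_j-x_{j+1}=\ell_jp_j=\sigma_js_j$ and $g_j-g_{j+1}=\ell_jd_j$. So (2.1)–(2.3) hold, and the steps have the prescribed lengths. Since $g_j\to0$,
$$\|x_j\|/\ell_j\to1,\qquad g_j-x_j=\sum_{i\ge j}\ell_i(d_i-p_i)=O(\ell_j\varepsilon_j).$$

Let $\chi$ be an infinitely differentiable function with values in $[0,1]$ that equals one near the origin and vanishes for $\|x\|\ge1/4$. Put $\chi_j(x)=\chi((x-x_j)/\ell_j)$. If $j_0$ is large, the supports of the $\chi_j$ with $j\ge j_0$ lie in the disjoint shells $\ell_j/2\le\|x\|\le3\ell_j/2$. Define
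$$F(x)=\tfrac12\|x\|^2+f(x),\qquad f(x)=\sum_{j\ge j_0}\chi_j(x)\big[c_j+(g_j-x_j)'(x-x_j)\big],$$
with numbers $c_j=O(\ell_j^2\varepsilon_j)$ still to be chosen. Then $\nabla F(x_j)=g_j$.

For rule (E) take $c_j=0$. The rule holds because $t_j=0$.

For rule (I) put $y_j=x_j-s_j$. We have
$$F(y_j)-F(x_j)+g_j's_j=\tfrac12\|s_j\|^2+(g_j-x_j)'s_j+f(y_j)-c_j .$$
The rule is therefore equivalent to
$$c_j=f(y_j)+(g_j-x_j)'s_j+\frac{\ell_j^2}{2\sigma_j^2}\big(\|p_j\|^2-1-t_j\big).\tag{3.5}$$
Now $y_j=x_{j+1}+(\sigma_j-1)s_j=o(\ell_j)$. For large $j$, the point $y_j$ thus lies in the support of at most one $\chi_i$, and then $i>j$. So (3.5) has the form
$$c_j=w_j+\theta_jc_{i(j)},\qquad i(j)>j,\quad 0\le\theta_j\le1,\quad w_j=O(\ell_j^2\varepsilon_j),$$
where $w_j$, $\theta_j$ and $i(j)$ do not depend on the unknowns. The series
$$c_j=w_j+\theta_jw_{i(j)}+\theta_j\theta_{i(j)}w_{i(i(j))}+\cdots$$
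solves these equations. Its sum is $O(\ell_j^2\varepsilon_j)$ and does not change when $j_0$ is increased.

For both rules, the derivatives of order $m$ of the $j$-th term of $f$ are $O(\ell_j^{2-m}\varepsilon_j)$. Since $\varepsilon_j=O(\ell_j)$, the derivatives of $f$ of order $m\le3$ are $O(\|x\|^{3-m})$ for $x\ne0$. Hence $f$ is twice continuously differentiable, its gradient and Hessian vanish at the origin, and its Hessian is Lipschitz continuous. For large $j_0$ this Hessian has norm at most $1/2$ everywhere. If $\varepsilon_j=\ell_j^{\,i_j}$, every derivative of $f$ tends to zero at the origin faster than any power of $\|x\|$, and $f$ is infinitely differentiable.

Assumption 1 is now satisfied with $z=0$ and $G=I$. Since $H_j\to I$, the defect is zero. ∎

**Remark**

By (2.7) and Theorem 2, every history of exact line searches in $n$ variables is eventually a history of the interpolation rule in $n$ variables. Every history of the latter kind is eventually a history of exact line searches in $n+1$ variables. In this sense the interpolation step costs at most one variable. Moreover, if $H_j$ does not converge to $G^{-1}$, then the history is eventually that of a run in fewer variables.

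## 4. Consequences for the rate of convergence

We first ask which sequences $\{\ell_j\}$ occur when the step sizes are left free. We call $\{\ell_j\}$ *attainable* if, from some index on, it is the sequence of step lengths of a run. The following lemma provides suitable step sizes.

**Lemma 5**

Let $\ell_j>0$ and $\rho_j\to0$. There are positive numbers $\sigma_j\to1$ with the following property for all large $k$, all $m\ge1$ and all $\varepsilon>0$. If fewer than $m$ of the numbers $\rho_j$ with $j\ge k$ exceed $\varepsilon$, then $\mu_m(R_k)\le8\varepsilon$.

*Proof.* Let $\rho_j\le1/4$ for $j\ge k_0-1$. The right side of the system
$$w_j=1+\rho_{j-1}w_j+\rho_j(1-\rho_j)w_{j+1},\qquad j\ge k_0,$$
defines a contraction, in the supremum norm, of the set of sequences with values in $[1,2]$. So there is a solution in this set, and $w_j\to1$.

Put $\sigma_{k_0}=1$ and $\sigma_{j+1}=1/w_{j+1}+\kappa(\sigma_j,0)\rho_j^2$. Since $0\le\kappa(\sigma,0)\le\sigma$, we have $\sigma_j\le2$ and $\sigma_j\to1$. For $j>k_0$, (2.5) gives
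$$\omega_j=1/w_j,\qquad b_j\le2\rho_j,\qquad a_j=b_{j-1}+b_j .$$
Thus $R_k$ is obtained by deleting the first row of
$$\sum_{j\ge k}b_j(e_j-e_{j+1})(e_j-e_{j+1})',$$
where $e_j$ denotes the unit vectors. The terms with $\rho_j>\varepsilon$ form a matrix of rank less than $m$. The remaining terms have $b_j\le2\varepsilon$, so their sum has norm at most $8\varepsilon$. ∎

**Theorem 3**

Let $\ell_j>0$ and $\rho_j\to0$. Let $N_k(c)$ be the number of indices $j\ge k$ with $\rho_j>c\ell_k$.

i) If $N_k(c)\le n-1$ for some $c$ and all large $k$, then $\{\ell_j\}$ is attainable in $n$ variables with rule (I).

ii) If, for some $c$ and all large $k$, at most $n-2$ indices $j>k$ satisfy $\rho_j>c\ell_k$, then $\{\ell_j\}$ is attainable in $n$ variables with rule (E).

iii) If $\{\ell_j\}$ is attainable in $n$ variables with either rule, then $N_k(c)\le3(n-1)$ for some $c$ and all large $k$.

iv) For either rule, $\{\ell_j\}$ is attainable in some finite number of variables if and only if $N_k(1)$ is bounded.

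If the hypothesis of i) or ii) holds with $\ell_k^{\,k}$ in place of $c\ell_k$, then $F$ can be chosen infinitely differentiable.

*Proof.* Parts i) and ii) and the last statement follow from Lemma 5 and Theorem 2. Part iii) follows from Theorem 1 iii), since $b_j/\rho_j\to1$. For large $k$ we have $c\ell_{k+1}\le\ell_k$, and hence $N_k(1)\le1+N_{k+1}(c)$. So iv) follows from the first three parts. ∎

**Remark**

Counterexamples can now be obtained by writing down a sequence. Take decreasing initial terms smaller than one.

- Let $\rho_j=\ell_{j-1}^{\,j}$ for odd $j$, and $\rho_j=\ell_j^{(j+1)^2}$ for even $j$. Part ii) applies with $n=2$. For odd $j$ we have $\ell_{j+1}\ge\ell_j^{1+1/j}$, so the Q-order is one.
- Let $\rho_j=\ell_{j-3}^{\,j}$ if $4$ divides $j$, and $\rho_j=\ell_j^{\,j^2}$ otherwise. Part ii) applies with $n=3$, and $\rho_j/\ell_{j-2}$ is unbounded.

In both cases $F$ can be taken infinitely differentiable. These are the phenomena found in [6] and [15], respectively.

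Next we turn to the $n$-step estimate. It extends to steps that are not consecutive, and it separates the two step size rules.

**Theorem 4**

Let $n\ge2$. For a run in $n$ variables with defect $r$ put $m=n-r$ and
$$S_k=\sup\{\rho_{j_1}\rho_{j_2}\cdots\rho_{j_m}:\ k\le j_1<j_2<\dots<j_m\}.$$

i) For either rule $S_k=O(\ell_k)$, and $S_k=o(\ell_k)$ if $m\ge2$. In particular, $H_j\to G^{-1}$ unless $\ell_{k+n-1}=O(\ell_k^2)$.

ii) For rule (E), $S_k=O(\ell_{k-1}\ell_k)$. In particular, $\ell_{k+n}/\ell_k^2=O(\ell_{k-1})$.

iii) For every positive sequence $\delta_k\to0$ there is a run in $n$ variables with rule (I) such that $\ell_{k+n}/\ell_k^2\ge\delta_k$ for infinitely many $k$.

*Proof.* The submatrix of $R_k$ with rows and columns $j_1,\dots,j_m$ is triangular. Hence $b_{j_1}\cdots b_{j_m}\le\Pi_m(R_k)$, and $S_k=O(\Pi_m(R_k))$. By Theorem 1 we have $\|R_k\|\to0$ and $\mu_m(R_k)=O(\ell_k)$. For rule (E) we also have $\mu_{m-1}(R_k)=O(\ell_{k-1})$. Since $\ell_{k+m}\le S_k\ell_k$, parts i) and ii) follow.

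For iii) let $\ell_0=1/2$ and $m_1=0$. When $\ell_{m_i}$ has been defined, put $\lambda_i=\ell_{m_i}$. Choose $k_i>m_i$ so that $\delta_k\le\lambda_i^{2n-2}$ for all $k\ge k_i/2$. Put $m_{i+1}=k_i+n-1$ and
$$\rho_j=\ell_j\quad(m_i\le j<k_i),\qquad\qquad \rho_j=\lambda_i\quad(k_i\le j<m_{i+1}).$$
Then $\rho_j\to0$. If $m_i\le k<m_{i+1}$, an index $j\ge k$ with $\rho_j>\ell_k$ must satisfy $k_i\le j<m_{i+1}$. Thus $N_k(1)\le n-1$, and Theorem 3 i) applies. Finally,
$$\ell_{k_i+n}=\ell_{m_{i+1}}^2=\lambda_i^{2n-2}\ell_{k_i}^2 .$$
By the choice of $k_i$ this proves iii), even if the run is renumbered to start at zero. ∎

For consecutive indices, part i) gives Theorem 2 of Ritter [11], and part iii) shows that no rate can be added to that theorem. For exact line searches the estimate was already refined by Powell [10], and part ii) is stated only for comparison. With $\delta_k=1/k$, parts ii) and iii) show that, for every $n\ge2$, rule (I) has histories that rule (E) cannot produce in $n$ variables.

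Our last application concerns (1.1). Theorem 3 of [11] requires $\|g_{j+1}\|/\|g_j\|$ to dominate both $\|g_{j-n+1}\|$ and the errors of $H_j$ in $n-1$ directions. We keep only the first requirement, which can be read off from the history.

**Assumption 2**

There is a $\delta>0$ such that $\rho_j\ge\delta\,\ell_{j-n+1}$ for all large $j$.

**Theorem 5**

Let a run in $n\ge2$ variables, with either rule, satisfy Assumption 2. Then

i) $\|x_{j+1}-z\|/\|x_j-z\|=O(\|x_{j-n+1}-z\|)$,

ii) $\|H_j-G^{-1}\|=O(\|x_{j-n}-z\|)$,

iii) $|1-\sigma_j|=O(\|x_{j-n}-z\|)$.

*Proof.* By Assumption 2, $\ell_{j-n+1}=O(b_j)$. By Theorem 1, $\mu_n(R_k)=O(\ell_k)$. We write $X_k\preceq Y_k$ if $X_k\le C^kY_k$ for some constant $C$ and all large $k$. We first estimate $R_j$ up to such a factor, and then remove the factor.

Because $R_k$ is triangular, the description of $\Pi_i$ by determinants gives
$$b_k\,\Pi_i(R_{k+1})\le\Pi_{i+1}(R_k).\tag{4.1}$$
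Put $\Lambda_k=\Pi_{n-1}(R_k)$. With $i=n-1$ we obtain $\Lambda_{k+1}=O(\Lambda_k\ell_k/\ell_{k-n+1})$. By induction,
$$\Lambda_k\preceq\ell_{k-n+1}\cdots\ell_{k-1}.$$
On the other hand, $n-2$ applications of (4.1) give $\Lambda_k\ge b_k\cdots b_{k+n-3}\|R_{k+n-2}\|$. Therefore
$$\|R_j\|\preceq\ell_{j-n+1}.\tag{4.2}$$
Since $\rho_j\to0$, the sequence $\{\ell_j\}$ decreases faster than every geometric sequence. By (4.2) the same is true of $\{\rho_j\}$. Consequently
$$|X_k|\preceq\rho_{k-1}+\rho_k\quad\text{implies}\quad X_k\to0 .\tag{4.3}$$

Now let $j=k+n-1$. Since $\mu_n(R_k)=O(\ell_k)$, there is a unit vector $(y_k,\dots,y_j)$ such that the combination of rows $k,\dots,j$ of $R_k$ with these coefficients has norm $O(\ell_k)$. Put
$$u_i=b_i|y_i|,\qquad \theta_i=\frac{|a_{i+1}|+b_{i+1}}{b_i},$$
with $u_i=0$ for $i<k$. Column $i$ of the combination gives
$$u_i\le O(\ell_k)+\theta_{i-1}u_{i-1}+\theta_{i-2}u_{i-2},\qquad k\le i\le j .\tag{4.4}$$
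By (4.2), $\theta_i\preceq1$, and hence $u_i\preceq\ell_k$. For $k\le i<j$ we have $\ell_{k-1}=O(b_i)$, so that $|y_i|\preceq\rho_{k-1}$. By (4.3), $|y_j|\to1$.

Column $j+1$ gives $a_{j+1}y_j-b_jy_{j-1}=O(\ell_k)$. By (4.2),
$$b_j|y_{j-1}|\preceq\rho_{k-1}\ell_k,\qquad b_{j+1}\preceq\rho_k\ell_k .$$
By (4.3) both quantities are $o(\ell_k)$. Thus $|a_{j+1}|+b_{j+1}=O(\ell_k)=O(b_j)$, and the sequence $\{\theta_j\}$ is bounded. Using (4.4) once more, we obtain $u_j=O(\ell_k)$. We have shown that
$$b_j=O(\ell_{j-n+1}),\qquad a_j=O(\ell_{j-n}).\tag{4.5}$$
In view of (2.5) and Lemma 1, this proves i) and iii).

If the defect were positive, Theorem 1 would give $\mu_{n-1}(R_k)=O(\ell_k)$. The unit vector above could then be chosen with $y_j=0$, contrary to $|y_j|\to1$. Hence $D_N\to0$. Letting $N\to\infty$ in Lemma 3 ii) and using (4.5), we get $\|D_k\|=O(\ell_{k-n})$. Since $\xi_k=O(\rho_{k-1}^2)$, part ii) follows. ∎
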